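# Which Linear PID Loops Can Be Upgraded to Homogeneous Ones? Stability Criteria for Linear Plants of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous PID (hPID) controller is obtained from a linear one by scheduling its gains with a homogeneous norm of the error and its derivative. On the double integrator, this upgrade is known to preserve global stability for small homogeneity degrees, whatever the norm. We study it for linear time-invariant plants of any order and of relative degree at least two. The deciding quantity is the largest complementary sensitivity peak $M$ of the linear loops with gains $(\omega^2K_p,\omega K_d,\omega^3K_i)$, $\omega>0$. If $M$ is finite, decentralized hPID control is globally asymptotically stable on an explicit interval of degrees. Its length is at least of order $1/M$, and this order cannot be improved in general. For single-loop plants with no zeros on the imaginary axis and no poles there except at the origin, finiteness of $M$ is also necessary: otherwise every small nonzero degree gives a periodic solution for some norm within a fixed factor of the standard one. For these plants we also find the exact criterion for norms that are Lipschitz in the velocity. The two criteria differ only for plants with exactly one free integrator.

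## I. Introduction

Most robot joints and wheel drives already have a tuned linear PID controller. It is therefore attractive to improve such a controller without redesigning it. Homogeneous control offers a way to do so: the tuned gains are kept and multiplied by powers of a homogeneous norm [2], [3].

Luna, Chairez and Polyakov [1] consider an upgrade that uses only the error and its derivative, and apply it joint by joint to a mobile manipulator. They prove that any stabilizing PID for the double integrator remains globally stabilizing for degrees close to zero, with any homogeneous norm. The admissible degrees are not quantified. Moreover, a real drive has friction, elasticity, actuator dynamics and coupling to other joints. Its closed loop is not homogeneous, and the norm sees only part of the plant state. This paper asks for which plants the upgrade principle of [1] is true.

The passage from degree zero to nearby degrees goes back at least to [4], for chains of integrators. The upgrade in [2], [3] covers controllable linear systems, but uses a model and a norm of the full state. Discontinuous homogeneous integral action for second-order plants is developed in [5], and the effect of fast actuators on homogeneous sliding modes is estimated in [6]. Exact gain regions have recently been obtained for the complementary problem of a linear PID on nonlinear second-order plants [7]. We are not aware of a necessary and sufficient condition for hPID on plants of arbitrary order.

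We consider linear time-invariant plants of relative degree at least two and PID controllers with positive gains. The results are as follows.

- Theorem 1 gives an explicit range of degrees for multi-loop plants with a finite peak $M$. Each loop schedules its own gains, yet only a one-parameter family of linear loops has to be tested.
- Theorems 2 and 3 describe failure. An unstable hyperbolic member of this family defeats every norm at small nonzero degrees. In a single loop, an isolated resonance of height $M$ allows periodic solutions at degrees $\pm1/M$.
- Theorem 4, the main result, gives necessary and sufficient conditions for a small-degree upgrade of a single loop. It assumes that the plant has no zeros on the imaginary axis and no poles there except at the origin.

Lemma 1 is a quantitative form of the key estimate in [1]. We combine it with a small-gain argument in the style of [8], choosing the comparison system according to the amplitude of the solution. The converse results use an isolating block [9] and a fixed-point justification of harmonic balance, as in [10]. The new observation there is that the shape of the norm acts as a freely adjustable complex perturbation of the loop gain.

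Section II introduces the classes of norms. Section III contains the theorems and proofs. Section IV applies them to manipulator drives, and Section V concludes.

## II. Mathematical preliminaries on homogeneity

For vectors, $|\cdot|$ is the maximum norm. For a stable transfer matrix, $\|\cdot\|_\infty$ is the $H_\infty$ norm and $\|\cdot\|_1$ is the induced peak-to-peak gain. The letter $c$ denotes positive constants that may change from line to line.

### A. Dilation and homogeneous norms

Let $|\mu|<1/2$ and $\mathbf d(\tau)=\mathrm{diag}(\mathrm e^{(1-\mu)\tau},\mathrm e^{\tau})$. A *homogeneous norm* is a continuous, even, positive definite function of $\xi=(\epsilon,v)\in\mathbb R^2$ satisfying $\|\mathbf d(\tau)\xi\|_{\mathbf d}=\mathrm e^{\tau}\|\xi\|_{\mathbf d}$. The standard one is

$$N(\xi)=\max\{|\epsilon|^{1/(1-\mu)},|v|\}.$$

The norm necessarily changes with $\mu$, so a statement about all small $\mu$ needs some uniformity. For $\rho\ge1$, let $\mathcal N_\rho$ be the class of homogeneous norms with

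$$\rho^{-1}N\le\|\cdot\|_{\mathbf d}\le\rho N.$$

Every homogeneous norm lies in some $\mathcal N_\rho$. Let $\mathcal L_\rho\subset\mathcal N_\rho$ consist of the norms that are also Lipschitz in the velocity, in the sense that

$$\big|\ln\|(1,y)\|_{\mathbf d}-\ln\|(1,0)\|_{\mathbf d}\big|\le\rho|y|,\qquad y\in\mathbb R. \tag{1}$$

The weighted sum of $|\epsilon|^{1/(1-\mu)}$ and $|v|$ used in the experiments of [1] lies in $\mathcal L_\rho$, with $\rho$ independent of $\mu$.

### B. Scheduled bandwidth

Let $\mathcal I$ be an interval that contains $1$ and is closed in $(0,\infty)$. Let $\Omega(\lambda)$ be the point of $\mathcal I$ nearest to $\lambda^\mu$. The controller of [1] corresponds to the *unclipped* case $\mathcal I=(0,\infty)$. Smaller intervals give the saturation used in [3].

The functions $\lambda/\Omega(\lambda)$ and $\lambda\Omega(\lambda)^2$ increase from $0$ to $\infty$. Define the *level* of $\xi$ by

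$$\ell(\xi)=\inf\{\lambda>0:\ |\epsilon|\le\lambda/\Omega(\lambda),\ |v|\le\lambda\}.$$

In the unclipped case $\ell=N$. Put

$$\delta_k=\rho^{k|\mu|}-1+\frac{k|\mu|}{\mathrm e\,(1-2|\mu|)},\qquad k=1,2,3.$$

**Lemma 1.** *Let the norm lie in $\mathcal N_\rho$ and let $0<\ell(\xi)\le\lambda$. Then $\omega=\Omega(\lambda)$ and $\tilde\omega=\Omega(\|\xi\|_{\mathbf d})$ satisfy*

$$|(\tilde\omega-\omega)v|\le\delta_1\lambda\omega,\qquad |(\tilde\omega^k-\omega^k)\epsilon|\le\delta_k\lambda\omega^{k-1},\quad k=2,3.$$

**Proof.** The functions $\ell$ and $N$ have the same sublevel sets at all levels whose $\mu$-th power lies in $\mathcal I$. Hence $\Omega(N(\xi))=\Omega(\ell(\xi))$.

Write $\ell(\xi)=r\lambda$ with $0<r\le1$. As a function of $\ln\lambda$, $\ln\Omega$ is $|\mu|$-Lipschitz. Therefore $\Omega(r\lambda)=\omega r^\kappa$ and $\tilde\omega=\theta\omega r^\kappa$, where $|\kappa|\le|\mu|$ and $|\ln\theta|\le|\mu|\ln\rho$.

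Since $|v|\le r\lambda$ and $|\epsilon|\le r^{1-\kappa}\lambda/\omega$, it suffices to bound $|\theta^kr^{\alpha+k\kappa}-r^\alpha|$, where $\alpha=1$ for $k=1$ and $\alpha=1-\kappa$ for $k=2,3$. Both exponents of $r$ are at least $1-2|\mu|$. The expression is thus at most

$$|\theta^k-1|+k|\mu|\,r^{1-2|\mu|}|\ln r|\le\delta_k.\qquad\blacksquare$$

## III. Homogeneous PID control of linear plants

### A. Design of hPID

Consider a minimal realization

$$\dot x=Ax+B(u+p),\qquad \epsilon=Cx,\qquad CB=0,$$

with $x\in\mathbb R^n$, $u,\epsilon\in\mathbb R^m$, load $p$ and transfer matrix $G$. The set-point has been shifted to zero, and $v=\dot\epsilon=CAx$. Loop $j$ has its own positive gains and its own norm of $\xi_j=(\epsilon_j,v_j)$:

$$u_j=-k_{pj}\omega_j^2\epsilon_j-k_{dj}\omega_jv_j-k_{ij}\int\omega_j^3\epsilon_j\,dt,\qquad \omega_j=\Omega(\|\xi_j\|_{\mathbf d,j}). \tag{2}$$

The products extend continuously by zero at $\xi_j=0$. Let $z$ be the sum of $p$ and the integral terms of (2), and let $X=(x,z)$. The load is constant unless stated otherwise. Global asymptotic stability (GAS) refers to $X=0$ and to all solutions.

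Let $K_p,K_d,K_i$ be the diagonal gain matrices, and let $k_p,k_d,k_i$ be their largest entries. Replacing every $\omega_j$ by the same constant $\omega$ gives the *frozen loop* $\dot X=\mathcal A(\omega)X$. The original linear PID corresponds to $\omega=1$. Define

$$Q(s)=K_ds^2+K_ps+K_i,\qquad \Lambda(s)=Q(s)/s^3.$$

The loop transfer matrix and the complementary sensitivity are

$$L_\omega(s)=s^2G(s)\Lambda(s/\omega),\qquad T_\omega=(I+L_\omega)^{-1}L_\omega. \tag{3}$$

Put

$$M=\sup_{\omega\in\mathcal I}\|T_\omega\|_\infty,$$

with $M=\infty$ if $\mathcal A(\omega)$ is not Hurwitz for some $\omega\in\mathcal I$. A stable loop has $T_\omega(0)=I$, so $M\ge1$.

**Definition.** The linear PID is *upgradable* if, for every $\rho$, there is $\bar\mu>0$ such that the unclipped loop is GAS for all $|\mu|<\bar\mu$ and all norms in $\mathcal N_\rho$. It is *Lipschitz-upgradable* if the same holds with $\mathcal L_\rho$.

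### B. Stability of hPID

Add a signal $f$ to the plant input and a signal $h$ to $\dot z$. The response of the frozen loop is $\epsilon=P_\omega(sf+h)$, where $P_\omega=(I+L_\omega)^{-1}G/s$. Put

$$\gamma_k=\sup_{\omega\in\mathcal I}\|\omega^{3-k}s^kP_\omega\|_1,\quad k=0,1,2,$$

$$q=\max_{k=0,1}\big[\gamma_{k+1}(k_d\delta_1+k_p\delta_2)+\gamma_kk_i\delta_3\big].$$

**Theorem 1.** *Let $M<\infty$ and let all norms lie in $\mathcal N_\rho$. If $q<1$, the closed loop is GAS. The inequality $q<1$ holds whenever*

$$|\mu|\le\frac{c_1}{nM(1+\ln\rho)}, \tag{4}$$

*where $c_1>0$ depends only on $m$ and the gains. If $q<1$, the controller is unclipped and $p$ is Lipschitz with $|\dot p|\le d$, then $X$ is bounded and*

$$\limsup_{t\to\infty}|\epsilon(t)|\le\left(\frac{\max\{\gamma_0,\gamma_1\}\,d}{1-q}\right)^{\frac{1-\mu}{1+2\mu}}. \tag{5}$$

**Proof.** We have $\omega^{3-k}s^kP_\omega=T_\omega(s)(s/\omega)^kQ(s/\omega)^{-1}$. For $k\le2$ this matrix is strictly proper, of order at most $n+m$, and has $H_\infty$ norm at most $cM$.

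The peak-to-peak gain of a stable, strictly proper scalar system is at most twice the sum of its Hankel singular values. Each of these is at most its $H_\infty$ norm [11]. Hence $\gamma_k\le cnM$. Also $\delta_k\le c|\mu|(1+\ln\rho)$ when $|\mu|(1+\ln\rho)\le1/4$. This proves the claim about (4).

Now assume $q<1$ and $|\dot p|\le d$. Fix $\lambda>0$ and put $\omega=\Omega(\lambda)$. While all levels $\ell(\xi_j)$ are at most $\lambda$, Lemma 1 shows that $X$ solves the frozen loop with inputs

$$|f|\le(k_d\delta_1+k_p\delta_2)\lambda\omega,\qquad |h|\le k_i\delta_3\lambda\omega^2+d. \tag{6}$$

The zero-state response to such inputs satisfies

$$\max\{\omega|\epsilon|,|v|\}\le q\lambda+\max\{\gamma_0,\gamma_1\}\,d/\omega^2. \tag{7}$$

*Boundedness and stability.* By controllability, there is a plant trajectory on $[-1,0]$ from $0$ to $x(0)$ whose state and input are bounded by $c|X(0)|$. Interpolate $z$ linearly from $0$ to $z(0)$ on the same interval. This extension solves the frozen loop with

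$$|f|\le c(1+\omega^2)|X(0)|,\qquad |h|\le c(1+\omega^3)|X(0)|.$$

The initial state therefore adds at most $c(1+\omega^3)|X(0)|/\omega^2$ to the right side of (7), with $c$ independent of $\omega$.

Take any compact interval $[0,\bar t]$ on which the solution exists. Let $\lambda$ be the largest value of $\max_j\ell(\xi_j)$ there. If $\lambda>0$, the left side of (7) equals $\lambda$ at some time. Consequently,

$$\min\{\lambda\Omega(\lambda)^2,\ \lambda/\Omega(\lambda)\}\le\frac{c\,(|X(0)|+d)}{1-q}. \tag{8}$$

This bounds $\epsilon$ and $v$ independently of $\bar t$, by a quantity that tends to zero with $|X(0)|+d$. Now $\dot X-\mathcal A(1)X$ is a continuous function of $(\epsilon,v,\dot p)$ that vanishes at zero, and $\mathcal A(1)$ is Hurwitz. Hence all solutions are global and bounded, and the origin is stable when $d=0$.

*Convergence.* Let $\lambda=\limsup_{t\to\infty}\max_j\ell(\xi_j(t))$. If $\lambda>0$, freeze the loop at $\omega=\Omega(\lambda)$. By continuity, (6) holds for the upper limits. The free response decays, so (7) also holds for the upper limit, which equals $\lambda$. Thus

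$$(1-q)\lambda\Omega(\lambda)^2\le\max\{\gamma_0,\gamma_1\}\,d.$$

This gives (5) in the unclipped case. For $d=0$ it forces $\lambda=0$, and then $X\to0$ because $\mathcal A(1)$ is Hurwitz. ∎

Two consequences follow.

- Any stabilizing PID can be upgraded with clipping, since $M<\infty$ for every compact $\mathcal I$ on which the frozen loops are Hurwitz.
- In a single loop, a ramp load of slope $d$ leaves a linear PID with the error $d/k_i$. Under the conditions of (5), hPID has a smaller worst-case asymptotic error for large $d$ if $\mu>0$, and for small $d$ if $\mu<0$.

Without clipping, finiteness of $M$ also depends on the two ends of the bandwidth range.

**Lemma 2.** *Let $\mathcal I=(0,\infty)$ and let every $\mathcal A(\omega)$ be Hurwitz. Suppose that $G(\mathrm iy)$ is finite and invertible for $y>0$, and that $s^2G(s)\to G_\infty$ as $s\to\infty$, with $\det(s^3I+G_\infty Q)$ Hurwitz. Then $M<\infty$ in either of the following cases:*

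1. *$G(0)$ is finite and $G(0)K_i$ has no eigenvalue on the imaginary axis;*
2. *$s^2G(s)\to G_0$ as $s\to0$, with $\det(s^3I+G_0Q)$ Hurwitz.*

*If instead $m=1$ and $G$ has a simple pole at zero, then $\|T_\omega\|_\infty$ is bounded on $[\omega_1,\infty)$ for each $\omega_1>0$.*

**Proof.** Otherwise the least singular value of $I+L_\omega(\mathrm iy)$ tends to zero along a sequence of positive pairs $(\omega,y)$. We may assume that $y$ and $\nu=y/\omega$ converge in $[0,\infty]$.

Suppose first that $(\mathrm iy)^2G(\mathrm iy)$ has an invertible limit $H$. The diagonal entries of $\Lambda(\mathrm i\nu)$ tend to $\infty$ as $\nu\to0$ and to $0$ as $\nu\to\infty$. So the limit $\nu_*$ is finite and positive, and $I+H\Lambda(\mathrm i\nu_*)$ is singular. This contradicts one of the Hurwitz assumptions.

In the remaining situations $y\to0$, and then $\nu\to0$, since otherwise $L_\omega(\mathrm iy)\to0$. In case 1,

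$$L_\omega(\mathrm iy)=(G(0)K_i+o(1))\,\omega^3/(\mathrm iy),$$

which forces an imaginary eigenvalue of $G(0)K_i$. For a simple pole and $\omega\ge\omega_1$, we get $|L_\omega(\mathrm iy)|\ge c\,\omega^3/y^2\to\infty$. Both are contradictions. ∎

### C. Instability of hPID

**Theorem 2.** *Suppose that, for some $\omega\in\mathcal I$, the matrix $\mathcal A(\omega)$ has an eigenvalue with positive real part and none on the imaginary axis. Then, for each $\rho$ and all sufficiently small $\mu\ne0$, no choice of norms in $\mathcal N_\rho$ makes the closed loop GAS.*

**Proof.** Put $\lambda=\omega^{1/\mu}$ and $Y=X/\lambda$. On a bounded set of $Y$, all levels are at most $R\lambda$, with $R$ independent of $\mu$. Apply Lemma 1 at level $R\lambda$. Since $\Omega(R\lambda)\to\omega$ as $\mu\to0$, we obtain $\dot Y=\mathcal A(\omega)Y+o(1)$, uniformly on that set and in the norms.

Choose positive definite quadratic forms $V_+$ and $V_-$ of the unstable and stable components of $Y$ that respectively increase and decrease strictly along the linear flow. Let $\mathcal B=\{V_+\le1,\ V_-\le1\}$. For small $\mu$, the nonlinear field has $\dot V_+>0$ on the face $V_+=1$ and $\dot V_-<0$ on the face $V_-=1$.

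Suppose the loop is GAS. A continuous GAS field has a smooth, proper, strict Lyapunov function [12]. By a partition of unity, we may replace the field by one that is smooth off the origin and satisfies the same strict inequalities. Let $U$ be a small open sublevel set of the Lyapunov function, contained in the interior of $\mathcal B$.

Every orbit starting in $\mathcal B$ either leaves $\mathcal B$ or enters $U$ without meeting the face $V_+=1$. The two corresponding sets of initial points are disjoint, nonempty and relatively open. This contradicts the connectedness of $\mathcal B$. ∎

The next obstruction can occur even when every frozen loop is stable. Let $m=1$ and fix $\omega,\nu>0$. For odd $k$, define

$$t_k=T_\omega(\mathrm ik\nu\omega),\qquad w_k=\frac{k(1+\nu)}{1+k\nu},\qquad \sigma=1+\Big(\sum_{k=3,5,\dots}|w_kt_k|^2\Big)^{1/2}.$$

The value $t_1=\infty$ is allowed. An *isolated resonance* is one for which $|t_1|$ is large compared with $\sigma$.

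**Theorem 3.** *Let $m=1$ and let the controller be unclipped. There are $c_*>0$ and $\rho_*>1$, depending only on the gains, with the following property. If $\mu\ne0$ and*

$$1/|t_1|\le|\mu|\le c_*/\sigma, \tag{9}$$

*then some norm in $\mathcal N_{\rho_*}$ gives a nonconstant periodic solution. If $\nu\ge\nu_0>0$, this norm lies in $\mathcal L_\rho$, with $\rho$ depending only on the gains and $\nu_0$.*

**Proof.** Put $\lambda=\omega^{1/\mu}$. Divide $\epsilon$ by $\lambda^{1-\mu}$, divide $u$ by $\lambda^{1+\mu}$, and use the time $\omega t$. This leaves (2) unchanged and replaces $G(s)$ by $\omega^2G(\omega s)$. We may thus assume $\omega=1$.

Write $G=b/a$ with coprime polynomials, and put $\chi=sa+bQ$, so that $T_1=bQ/\chi$. The polynomials $bQ$ and $\chi$ have no common nonzero imaginary root. By (9), $b(\mathrm i\nu)\ne0$ and $\chi(\mathrm ik\nu)\ne0$ for odd $k\ge3$.

We will choose $R\ge4$ and then $c_*\le R^{-2}$. The constants $c$, $c_2$ and those in $O(\cdot)$ depend only on the gains, not on $R$.

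*A family of norms.* Let $\alpha=1/(2+2\nu)$. The dilation orbit of $\xi\ne0$ contains exactly one point of the form $(\alpha\cos\vartheta,-\alpha\nu\sin\vartheta)$. Put $\Pi(\xi)=\mathrm e^{\mathrm i\vartheta}$. For $\zeta\in\mathbb C$ with $|\zeta|\le R$, define

$$\|\xi\|_{\mathbf d}=N(\xi)\exp\mathrm{Re}\big(\zeta\,\Pi(\xi)^2\big). \tag{10}$$

Since $\Pi$ is continuous, odd and dilation-invariant, (10) is a norm in $\mathcal N_{\rho_*}$ with $\rho_*=\mathrm e^R$. Moreover,

$$|\Pi(1,y)-1|\le c|y|\alpha^{\mu/(1-\mu)}/\nu\le c(1+1/\nu)|y|.$$

This proves the assertion about $\mathcal L_\rho$.

*Trial solutions.* Put $\theta=\nu t$ and $\epsilon=\alpha(\cos\theta+y(\theta))$. Here $y$ is a real $C^1$ function with only odd harmonics of order at least three, and $\|y\|_{C^1}\le1/R$. Then $N(\xi)\le1$ and $\Pi(\xi)=\mathrm e^{\mathrm i\theta}+O(1/R)$. The deviations from the linear law are

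$$D_1=(\|\xi\|_{\mathbf d}^{\mu}-1)v,\qquad D_j=(\|\xi\|_{\mathbf d}^{j\mu}-1)\epsilon,\quad j=2,3.$$

They have only odd harmonics. Expand the exponential in (10), using $|\mu|R^2\le1$, and apply Lemma 1 to $N$. This gives

$$\begin{aligned}D_1&=-\mu\alpha\nu\,\mathrm{Re}(\zeta\mathrm e^{2\mathrm i\theta})\sin\theta+O(|\mu|),\\ D_j&=j\mu\alpha\,\mathrm{Re}(\zeta\mathrm e^{2\mathrm i\theta})\cos\theta+O(|\mu|),\quad j=2,3.\end{aligned} \tag{11}$$

Write $D_j=\mathrm{Re}\sum_k D_{jk}\mathrm e^{\mathrm ik\theta}$ and $y=\mathrm{Re}\sum_ky_k\mathrm e^{\mathrm ik\theta}$, and put

$$F_k=\mathrm ik\nu(k_dD_{1k}+k_pD_{2k})+k_iD_{3k}.$$

We shall solve

$$\frac1{t_1}=-\frac{F_1}{\alpha Q(\mathrm i\nu)},\qquad y_k=-\frac{t_kF_k}{\alpha Q(\mathrm ik\nu)},\quad k=3,5,\dots \tag{12}$$

*The fixed point.* Positivity of the gains gives $|Q(\mathrm i\nu)|\ge c(1+\nu)^2$. By (11),

$$\frac{F_1}{\alpha Q(\mathrm i\nu)}=\mu\big(\beta\zeta+r(\zeta,y)\big),\qquad \beta=\frac{k_d\nu^2+3k_i+2\mathrm ik_p\nu}{2Q(\mathrm i\nu)},$$

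where $r$ is continuous and $|r|\le c_2$. Comparing real and imaginary parts shows that $|\beta|\ge1/2$. The first equation of (12) becomes

$$\zeta=-\beta^{-1}\big(r(\zeta,y)+(\mu t_1)^{-1}\big).$$

Its right side has modulus at most $R$ if we take $R=2c_2+4$.

Let $\tilde y_k$ be the right side of the second equation of (12). Then $k|\tilde y_k|\le c|w_kt_k|\sum_j|D_{jk}|$. The Cauchy–Schwarz inequality, Parseval's identity and (11) give

$$\sum_kk|\tilde y_k|\le c\,\sigma R|\mu|.$$

Hence $\|\tilde y\|_{C^1}\le1/R$ if $c_*$ is small enough. The same estimate makes the tails of this series uniformly small. The two right sides therefore define a continuous compact self-map of a closed bounded convex set of pairs $(\zeta,y)$. Schauder's theorem gives a solution of (12).

*Recovery of the state.* Represent the plant as $a(d/dt)\eta=u+p$, $\epsilon=b(d/dt)\eta$. Give $\eta$ the harmonics

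$$\eta_1=\alpha/b(\mathrm i\nu),\qquad \eta_k=-F_k/\chi(\mathrm ik\nu),\quad k=3,5,\dots$$

Then $\eta$ has $n$ derivatives in $L^2$, and its output is $\epsilon$. Let $z$ be the zero-mean primitive of $-k_i(\epsilon+D_3)$. By (12), the equation

$$a(d/dt)\eta=z-k_p(\epsilon+D_2)-k_d(v+D_1)$$

holds for every harmonic. Its right side is continuous, so we have a classical periodic solution. ∎

The order $1/M$ in (4) is therefore optimal for $\rho\ge\rho_*$. To see this, fix the gains, take $G=g/s^2$, and let $g$ decrease to $k_i/(k_pk_d)$. Then $M\to\infty$, while $\sigma$ stays bounded at the peak frequency. So (9) eventually holds with $|\mu|=1/M$.

### D. Exact criterion for the upgrade

Let $m=1$ and let the controller be unclipped. Write

$$G(s)\sim g_0s^{-r_0}\quad(s\to0),\qquad G(s)\sim g_\infty s^{-r_\infty}\quad(s\to\infty).$$

Consider three conditions:

- **(C1)** $\mathcal A(\omega)$ is Hurwitz for every $\omega>0$.
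- **(C2)** $r_\infty=2$ and $g_\infty k_pk_d>k_i$.
- **(C3)** Either $r_0=0$, or $r_0=2$ and $g_0k_pk_d>k_i$.

**Theorem 4.** *Let $m=1$ and $r_\infty\ge2$. Suppose that $G$ has no zeros on the imaginary axis and no poles there except possibly at zero. Let the linear PID have positive gains and be stabilizing.*

*(a) The PID is upgradable if and only if $M<\infty$, and this holds if and only if (C1), (C2) and (C3) hold.*

*(b) The PID is Lipschitz-upgradable if and only if (C1) and (C2) hold, together with either (C3) or $r_0=1$.*

*If the criterion in (a) or (b) fails, there is $\rho$ such that every sufficiently small $\mu\ne0$, of either sign, gives a nonconstant periodic solution for some norm in $\mathcal N_\rho$ or $\mathcal L_\rho$, respectively.*

When $r_0=1$, the frozen loops become arbitrarily weakly damped as $\omega\to0$, so Theorem 1 does not apply. The next lemma covers this range.

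**Lemma 3.** *Let $G=g_0/s+G_1$, with $g_0>0$ and $G_1$ stable, and fix $\rho$. There are $\omega_1,\mu_1>0$ such that the following holds for $|\mu|\le\mu_1$, every norm in $\mathcal L_\rho$, and every $\lambda$ with $\omega=\lambda^\mu\le2\omega_1$.*

*(i) If $|X(0)|\le\lambda\omega$ and $N(\xi)\le\lambda$ on $[0,\bar t]$, then $\max\{\omega|\epsilon|,|v|\}\le\lambda/2$ on $[0,\bar t]$.*

*(ii) If $N(\xi)\le\lambda$ for all large $t$, the same bound holds for all large $t$.*

**Proof.** Constants below may depend on the plant, the gains and $\rho$. Assume $|\mu|\le1/5$. Absorb $g_0$ into the input, and divide all signals by $\lambda/\omega$. Then $|\epsilon|\le1$ and $|v|\le\omega$. The plant input is $z-\psi$, and $\dot z=-k_i\omega^3\varphi$. By Lemma 1,

$$\psi=k_p\omega^2\epsilon+k_d\omega v+O(|\mu|\omega^2),\qquad \varphi=\|(\epsilon,v/\omega)\|_{\mathbf d}^{3\mu}\epsilon=\epsilon+O(|\mu|).$$

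Let $(A_1,B_1,C_1)$ realize $G_1$, with state $x_1$. The vector $\tilde x=x_1+A_1^{-1}B_1z$ satisfies $\dot{\tilde x}=A_1\tilde x+O(\omega^2)$. Hence $\tilde x$ and $\dot{\tilde x}$ are $O(\omega^2)$, throughout in case (i) and eventually in case (ii). For $w=\epsilon-C_1\tilde x$ we get

$$\epsilon=w+O(\omega^2),\qquad \dot w=z-\psi+O(\omega^3),\qquad v=z+O(\omega^2).$$

Put $\beta=\sqrt\omega$ and $y=z/\beta^3$. A prime denotes differentiation with respect to $\beta^3t$. Then

$$y'=-k_i\varphi,\qquad w'=y-k_p\beta w+\beta\,O(|\mu|+\beta+\beta|y|).$$

Also $w'=y+O(\beta)$ and $v/\omega=\beta y+O(\beta^2)$.

Let $\varphi_0(w)=\|(w,0)\|_{\mathbf d}^{3\mu}w$. On $[-2,2]$ this function equals $w+O(|\mu|)$ and is Hölder with exponent $1/2$, uniformly in $\mu$. Put $S(w)=(|w|+\omega^2)^{-1/2}$, so that $\beta^2S\le1$. We claim that

$$|\varphi-\varphi_0(w)|\le c\beta^2+c|\mu|\beta(|y|+\beta)S(w). \tag{13}$$

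If $|\epsilon|\le\omega^2$, both $\varphi$ and $\varphi_0(w)$ are $O(\omega)$. Otherwise $|\epsilon|^{-1/2}\le cS(w)$. For every real $\tau$,

$$\big|\|(1,\tau)\|_{\mathbf d}^{3\mu}-\|(1,0)\|_{\mathbf d}^{3\mu}\big|\le c|\mu||\tau|.$$

This follows from (1) when $|\tau|\le1$, and from the definition of $\mathcal N_\rho$ when $|\tau|\ge1$. Homogeneity now gives $|\varphi-\varphi_0(\epsilon)|\le c|\mu|\,|v/\omega|\,|\epsilon|^{-1/2}$. Together with $\varphi_0(\epsilon)-\varphi_0(w)=O(\omega)$, this proves (13).

For a constant $K>0$, define $E=(y^2+k_iw^2)/2$ and

$$V=\frac{y^2}2+k_i\int_0^w\varphi_0-\beta y\,W(w),\qquad W(w)=\frac{k_p}2w+K|\mu|\int_0^wS.$$

Then

$$V'=-k_iy(\varphi-\varphi_0(w))+k_i\varphi_0(w)(w'-y)+\beta k_i\varphi W-\beta\Big(\frac{k_p}2+K|\mu|S\Big)yw'.$$

By (13), the first term is at most $c\beta^2|y|+c|\mu|\beta(Sy^2+1)$. Also $Syw'\ge Sy^2/2-c$. Fix $K$ so large that the total coefficient of $Sy^2$ is nonpositive. With $\Delta=|\mu|+\beta$, we obtain

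$$V'\le-k_p\beta E+c\beta\Delta(1+E),\qquad |V-E|\le c\Delta(1+E).$$

For small $\Delta$, it follows that $V'\le-k_p\beta V/2+c\beta\Delta$. In case (i), $V(0)=O(\Delta)$. Thus $E=O(\Delta)$, throughout in case (i) and eventually in case (ii). For small $\mu_1$ and $\omega_1$, this gives $|\epsilon|\le1/2$ and $|v|\le\omega/2$. ∎

**Proof of Theorem 4.**

*Sufficiency.* Conditions (C1)–(C3) imply $M<\infty$ by Lemma 2, and $M<\infty$ implies upgradability by Theorem 1.

Now assume (C1), (C2) and $r_0=1$. Write $G=b/a$ in lowest terms with $a$ monic. The characteristic polynomial of the frozen loop is

$$\chi_\omega(s)=s\,a(s)+b(s)\,\omega^3Q(s/\omega).$$

Letting $\omega\to0$ shows that $a$ has no roots with positive real part, so $a(s)/s$ is Hurwitz. Since $\chi_1(0)>0$, we also have $g_0>0$. Lemma 3 therefore applies.

By Lemma 2, the gains $\gamma_k$ computed over $[\omega_1,\infty)$ are finite. The corresponding $q$ is less than one for small $\mu$. Repeat the proof of Theorem 1, which uses only $\mathcal A(1)$ and the frozen loop at the level in question.

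A maximal level $\lambda$ with $\lambda^\mu\ge\omega_1$ satisfies (8). One with $\lambda^\mu<\omega_1$ satisfies $\lambda^{1+\mu}<|X(0)|$, by Lemma 3(i). This proves boundedness and stability. A positive limiting level is excluded as before if $\lambda^\mu\ge\omega_1$. Otherwise it is excluded by Lemma 3(ii), applied at a slightly larger level. The loop is therefore GAS.

*Necessity.* We verify (9) for every small $\mu\ne0$ whenever one of (C1)–(C3) fails.

Suppose (C1) fails. Since $\chi_1$ is Hurwitz and $\chi_\omega(0)\ne0$, continuity of the roots gives an $\omega$ for which $\chi_\omega$ has a nonzero imaginary root. Let $\mathrm i\nu\omega$ be the one with the largest imaginary part. Then $t_1=\infty$ and $\sigma<\infty$, so (9) holds for all small $\mu\ne0$.

Now suppose (C1) holds. Formula (3) gives the following limits, locally uniformly in $x\in\mathbb C\setminus\{0\}$.

| Case | Substitution | Limit of $L_\omega(s)$ |
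|---|---|---|
| $r_\infty\ge3$, $\omega\to\infty$ | $s=\omega^{3/(r_\infty+1)}x$ | $g_\infty k_i\,x^{-r_\infty-1}$ |
| $r_\infty=2$, $\omega\to\infty$ | $s=\omega x$ | $g_\infty\Lambda(x)$ |
| $r_0=2$, $\omega\to0$ | $s=\omega x$ | $g_0\Lambda(x)$ |
| $r_0\ge3$, $\omega\to0$ | $s=\omega^{1/(r_0-1)}x$ | $g_0k_d\,x^{1-r_0}$ |
| $r_0=1$, $\omega\to0$ | $s=\omega^{3/2}x$ | $g_0k_i\,x^{-2}$ |

By (C1) and Hurwitz's theorem on zeros of analytic functions, no applicable limit takes the value $-1$ in $\mathrm{Re}\,x>0$. Hence $r_\infty=2$, $r_0\le3$, and $g_0>0$ when $r_0\ge1$. In the second and third rows, the relevant coefficient $g$ satisfies $gk_pk_d\ge k_i$. Three cases remain. Write $L_k=L_\omega(\mathrm ik\nu\omega)$, so that $t_k=L_k/(1+L_k)$.

*Case 1: $gk_pk_d=k_i$ in the second or third row.* Here $x^3+gQ(x)=(x+gk_d)(x^2+gk_p)$. Take $\nu=\sqrt{gk_p}$, and let $\omega$ tend to the corresponding end. Then $L_k\to g\Lambda(\mathrm ik\nu)$, which equals $-1$ only for $k=1$. Moreover, $|L_k|\le c/k$ and $w_k\le1+1/\nu$. So $|t_1|\to\infty$ while $\sigma$ stays bounded. Every small $\mu\ne0$ satisfies (9) for a suitable $\omega$.

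*Case 2: $r_0=3$.* Take $\nu=\sqrt{g_0k_d/\omega}$ and let $\omega\to0$. Then $L_k\to-1/k^2$. The bound $|G(\mathrm iy)|\le c(y^{-3}+y^{-2})$ gives $|L_k|\le c/k$, and $w_k\le2$. We conclude as in Case 1.

*Case 3: $r_0=1$.* Take $\nu=\sqrt{g_0k_i\omega}$ and let $\omega\to0$. Then $L_1=-1+O(\omega^{1/2})$, so $|t_1|\ge c\,\omega^{-1/2}$. The bound $|G(\mathrm iy)|\le c/(y(1+y))$ gives

$$|L_k|\le\frac{c(1+k\nu)^2}{k^2(1+k\nu\omega)}.$$

Since also $L_k\to-1/k^2$, the numbers $|1+L_k|$ with $k\ge3$ are uniformly bounded away from zero for small $\omega$. Therefore

$$|w_kt_k|\le c\Big(\frac1k+\frac{\nu}{1+k\nu\omega}\Big),\qquad \sigma\le c\big(1+\sqrt{\nu/\omega}\big)\le c\,\omega^{-1/4}.$$

The choice $\omega=|\mu|^3$ satisfies (9) for all small $\mu\ne0$.

Theorem 3 now gives the periodic solutions and completes (a). Except in Case 3, $\nu$ is bounded away from zero, so the norms lie in a fixed class $\mathcal L_\rho$. This completes (b). ∎

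## IV. Application to manipulator drives

### A. Coupled inertias

Let $J\ddot\epsilon=u+p$, with a constant inertia matrix $J$. The frozen loops differ only by a rescaling, so $M=\|T_1\|_\infty$. By Theorem 1, every stabilizing decentralized PID with positive gains is upgradable. The unclipped closed loop is homogeneous, so convergence is finite-time for $\mu<0$ and nearly fixed-time for $\mu>0$ [2].

The certified range need not be narrow. Take $J=1$, $(k_p,k_d,k_i)=(3,3,1)$ and the norm $N$. Then $P_1=(s+1)^{-3}$, which gives $\gamma_0=1$, $\gamma_1=4\mathrm e^{-2}$ and $\gamma_2<0.63$. Hence

$$q\le\frac{7.88\,|\mu|}{\mathrm e\,(1-2|\mu|)},$$

and the loop is GAS for all $|\mu|\le0.2$.

### B. Friction and stiffness

Let $G=1/(Js^2+Fs+\kappa)$ with $J,F>0$, and let the linear PID be stabilizing. The frozen polynomial is

$$Js^3+(F+k_d\omega)s^2+(\kappa+k_p\omega^2)s+k_i\omega^3.$$

- If $\kappa>0$, the PID is upgradable exactly when $Jk_i<k_pk_d$. Friction and stiffness enlarge the set of stabilizing gains, but not the set of upgradable gains.
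- If $\kappa=0$, the same inequality characterizes Lipschitz-upgradability, but no PID is upgradable. Any viscous friction thus destroys the norm independence that holds for the double integrator. The norm used in the experiments of [1] remains admissible.
- If $\kappa<0$, as for a linearized inverted link, the frozen loop is unstable and hyperbolic for small $\omega$. By Theorem 2, the unclipped upgrade fails at small nonzero degrees for all norms in any fixed $\mathcal N_\rho$.

### C. Actuator lag

Multiplying this plant by $1/(\tau s+1)$, with $\tau>0$, gives relative degree three. For large $\omega$, the four frozen eigenvalues are asymptotic to the fourth roots of $-k_i\omega^3/(J\tau)$. Theorem 2 therefore applies to the unclipped controller, however small $\tau$ is. Clipping to a compact interval of stable bandwidths restores GAS on the range (4).

## V. Conclusion

For the single-loop plants of Theorem 4, a linear PID admits a small-degree homogeneous upgrade independently of the norm exactly when its frozen loops are stable with a bounded complementary sensitivity peak. Norms that are Lipschitz in the velocity admit, in addition, plants with one free integrator that satisfy (C1) and (C2). For multi-loop plants, a finite peak gives an explicit range of degrees.

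We have not proved an exact criterion in the marginal multi-loop cases, or for plants with imaginary zeros or nonzero imaginary poles. Coriolis forces are also outside the present setting; with them, even a linear PID can fail to regulate globally [13].
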